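# A short convergence proof for a derivative-free method for box-constrained underdetermined nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Underdetermined nonlinear systems; Bound constraints; Quasi-Newton method; Nonmonotone line search; Global convergence

**Abstract**

A short, self-contained proof is given for the main convergence theorem of the BCDF-QNB method of Echebest, Schuverdt and Vignau. The argument examines a single limit point, one at which the residual is largest. The hypotheses are the original ones: the run is infinite, a Dennis–Moré type condition holds, and the bound on the forcing terms is increased finitely many times. The conclusion is stronger: if the iterates have a limit point, then the whole sequence of residuals tends to zero.

## 1. Introduction

Let $F:\mathbb{R}^n\to\mathbb{R}^m$ be continuously differentiable and let $\Omega=\{x\in\mathbb{R}^n: l\leqslant x\leqslant u\}$, where infinite bounds are allowed. This note concerns the system

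$$F(x)=0,\quad x\in\Omega. \tag{1}$$

Systems of this form, usually with $m<n$, have to be solved when an optimization method restores feasibility.

For situations where the Jacobian $J$ of $F$ cannot be used, Echebest, Schuverdt and Vignau [4] proposed the method BCDF-QNB, which extends their unconstrained method [3]. It obtains a direction $d_k$ from a linear model with a Broyden matrix $B_k$, and it measures progress by $f(x)=\frac12\|F(x)\|^2$. Its line search is based on that of La Cruz, Martínez and Raydan [8]. Trial points are compared with the largest of the last $M$ values of $f$, as in Grippo, Lampariello and Lucidi [7], up to a summable tolerance, as in Li and Fukushima [9].

The main result of [4] is its Theorem 1. For $j\geqslant1$, let $\nu(j)$ maximize $f(x_k)$ over the block $(j-1)M<k\leqslant jM$, and put $K=\{\nu(j)-1:j\geqslant1\}$. The theorem concerns an infinite run in which the bound $\bar\theta$ on the forcing terms is increased finitely many times and

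$$\lim_{k\to\infty}\langle (B_k-J(x_k))d_k,\,F(x_k)\rangle=0. \tag{2}$$

It asserts that the limit points of $\{x_k\}_{k\in K}$ solve (1).

The proof in [4], the only one we know, has two layers. First, estimates on the block maxima show that the steps tend to zero along $K$. These estimates go back to [8], and for their proofs the reader is sent to [3]. Then four cases are examined, according to how the direction was computed and whether the steplengths tend to zero.

Results on the whole sequence are known in related settings. The classical technique of [7] is a backward induction through the last $M$ iterates on a compact level set; for a recent instance, see [10, Lemma 3.7]. For the spectral method of [8], the residuals tend to zero as soon as one limit point is a solution. Gonçalves and Oliveira [5, Theorem 5] give conditions for $F(x_k)\to0$ with a different line search, based on [12], for square systems with a Lipschitz Jacobian and model matrices with bounded inverses.

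In this note we replace the set $K$ by a single point, a limit point $z$ at which $f(z)=\limsup f(x_k)$. The acceptance test forces the steps that arrive near $z$ to be short, and one passage to the limit then gives $F(z)=0$. Since $z$ has the largest limiting residual, all the other limit points are solutions too. No block estimates, backward induction or division into cases are needed. Under the hypotheses of [4, Theorem 1], we obtain $F(x_k)\to0$ whenever $\{x_k\}$ has a limit point, and this contains that theorem.

The remaining ingredients are known. The convergence of the reference values in Proposition 1 is the observation of [7], adjusted for the tolerances. The descent estimate (11) is standard for inexact Newton directions, see [2]. Applying the Mean Value Theorem to the last rejected steplength is the usual argument for the Armijo rule [1], and it is also used in [4]. We do not revisit Theorems 2 and 3 of [4], which are carried over there from [11] and [3].

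Section 2 recalls the line search and produces the point $z$. Section 3 states the method and proves the theorem. Section 4 contains closing comments.

**Notation**

- $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm.
- $g(x)=\nabla f(x)=J(x)^TF(x)$.
- $s_k=x_{k+1}-x_k$.
- $\bar f_k=\max\{f(x_j):\max\{0,k-M+1\}\leqslant j\leqslant k\}$ is the reference value.

## 2. The nonmonotone line search and the worst limit point

Fix an integer $M\geqslant1$, numbers $\Delta>0$, $0<\gamma<1$ and $0<\tau_{min}<\tau_{max}<1$, and tolerances $\eta_k>0$ with $\sum_k\eta_k<\infty$.

**Algorithm 1.** Line search of [4], from $x_k$ along $d_k$.

- *Step 1.* Start with $\alpha=1$.
- *Step 2.* Test the inequality
$$f(x_k+\alpha d_k)\leqslant\bar f_k+\eta_k-\gamma\alpha^2\|d_k\|^2. \tag{3}$$
If it holds, return $\alpha_k=\alpha$ and $x_{k+1}=x_k+\alpha_kd_k$. If it fails, replace $\alpha$ by a number in $[\tau_{min}\alpha,\tau_{max}\alpha]$ and repeat Step 2.

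Since $f(x_k)<\bar f_k+\eta_k$, every sufficiently small $\alpha$ satisfies (3), so the search terminates. If $\alpha_k<1$, the last rejected trial $t_k$ satisfies

$$0<t_k\leqslant\frac{\alpha_k}{\tau_{min}},\qquad \frac{f(x_k+t_kd_k)-f(x_k)}{t_k}>-\gamma t_k\|d_k\|^2. \tag{4}$$

Each iteration of the method in Section 3 either applies Algorithm 1 to a direction with $\|d_k\|\leqslant\Delta$, or sets $x_{k+1}=x_k$. Either way,

$$\|s_k\|\leqslant\Delta,\qquad \gamma\|s_k\|^2\leqslant\bar f_k+\eta_k-f(x_{k+1}). \tag{5}$$

We call a limit point $z$ of $\{x_k\}$ a *worst limit point* if

$$f(z)=\limsup_{k\to\infty}\bar f_k. \tag{6}$$

Because $f(x_k)\leqslant\bar f_k\leqslant\sup_{j>k-M}f(x_j)$, the right-hand side equals $\limsup f(x_k)$. Thus every bounded sequence has a worst limit point, by compactness. The next proposition is needed only to cover infinite bounds.

**Proposition 1.** *If $\{x_k\}$ satisfies (5) for all $k$ and has a limit point, then it has a worst limit point.*

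**Proof.** By (5), $\bar f_{k+1}\leqslant\max\{\bar f_k,f(x_{k+1})\}\leqslant\bar f_k+\eta_k$. Hence the nonnegative sequence $\bar f_k+\sum_{i\geqslant k}\eta_i$ is nonincreasing, and $\{\bar f_k\}$ converges.

Write $\bar f_k=f(x_{j(k)})$ with $k-M<j(k)\leqslant k$, and let $k$ run through the indices of a convergent subsequence of $\{x_k\}$. Since $\|x_{j(k)}-x_k\|\leqslant M\Delta$, the points $x_{j(k)}$ are bounded. Any limit point $z$ of them is a limit point of $\{x_k\}$ with $f(z)=\lim\bar f_k$. □

## 3. Convergence of the box-constrained quasi-Newton method

The following is Algorithm 3 of [4].

**Algorithm 2.** BCDF-QNB.

Besides the parameters of Section 2, the data are $x_0\in\Omega$, $0\leqslant\theta_0<\bar\theta<1$, $0\leqslant\epsilon<1$ and an integer $imax>0$. Initially $k=0$ and $ind=0$.

- *Step 1.* Terminate if $\|F(x_k)\|\leqslant\epsilon$.
- *Step 2.* When $k=0$ or $ind=imax$, let $B_k$ be a finite-difference approximation of $J(x_k)$. At the other iterations use the Broyden update
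$$B_k=B_{k-1}+\frac{\big(F(x_k)-F(x_{k-1})-B_{k-1}s_{k-1}\big)s_{k-1}^T}{\|s_{k-1}\|^2},$$
read as $B_k=B_{k-1}$ if $s_{k-1}=0$.
- *Step 3.1.* Look for $d$ with $x_k+d\in\Omega$, $\|d\|\leqslant\Delta$ and
$$B_kd+F(x_k)=0. \tag{7}$$
On success, put $d_k=d$, $\theta_{k+1}=\theta_k$, $ind=0$ and continue at Step 4.
- *Step 3.2.* Let $d$ approximately minimize $\|B_kd+F(x_k)\|$ subject to $x_k+d\in\Omega$. If $\|d\|\leqslant\Delta$ and
$$\|B_kd+F(x_k)\|\leqslant\theta_k\|F(x_k)\|, \tag{8}$$
put $d_k=d$, $\theta_{k+1}=\theta_k$, $ind=0$ and continue at Step 4.
- *Step 3.3.* Put $d_k=0$, $x_{k+1}=x_k$ and $\theta_{k+1}=(\theta_k+\bar\theta)/2$. If $ind<imax$, add one to $ind$; otherwise replace $\bar\theta$ by $(\bar\theta+1)/2$ and reset $ind=0$. Continue at Step 5.
- *Step 4.* Obtain $\alpha_k$ and $x_{k+1}$ from Algorithm 1.
- *Step 5.* Add one to $k$ and return to Step 1.

All iterates belong to $\Omega$, because $\Omega$ is convex and $0<\alpha_k\leqslant1$. We call an iteration *regular* if it reaches Step 4, and *null* if it reaches Step 3.3.

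Suppose that an infinite run increases $\bar\theta$ only finitely many times, and let $\theta<1$ be its final value. Any $imax+1$ consecutive null iterations increase $\bar\theta$, so there are infinitely many regular iterations. Moreover, $\theta_k$ changes only by being averaged with $\bar\theta$, so $\theta_k\leqslant\theta$ for all $k$. By (7) and (8),

$$\|B_kd_k+F(x_k)\|\leqslant\theta\|F(x_k)\|\quad\text{for every regular }k. \tag{9}$$

**Theorem 1.** *Let $\{x_k\}$ be an infinite run of Algorithm 2 in which (2) holds and $\bar\theta$ is increased only finitely many times. If $\{x_k\}$ has a limit point, then $F(x_k)\to0$. In particular, every limit point of $\{x_k\}$, and hence every limit point of $\{x_k\}_{k\in K}$, solves (1).*

**Proof.** By Proposition 1 there is a worst limit point $z$. Since $0\leqslant f(x_k)\leqslant\bar f_k$ and $\Omega$ is closed, by (6) it suffices to prove that $F(z)=0$.

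Null iterations only repeat the current point, and there are infinitely many regular ones. So $z$ is also a limit point of the points $x_{k+1}$ with $k$ regular. As $\|d_k\|\leqslant\Delta$, there are an infinite set $P$ of regular iterations and a vector $d$ such that $x_{k+1}\to z$ and $d_k\to d$ along $P$. All limits below are taken along $P$.

By (5), (6) and $\eta_k\to0$, we have $\limsup\gamma\|s_k\|^2\leqslant f(z)-f(z)=0$. Therefore

$$\alpha_kd_k=s_k\to0\qquad\text{and}\qquad x_k\to z. \tag{10}$$

For $k\in P$, the Cauchy–Schwarz inequality and (9) give

$$\begin{aligned}\langle g(x_k),d_k\rangle+\langle(B_k-J(x_k))d_k,F(x_k)\rangle&=\langle B_kd_k+F(x_k),F(x_k)\rangle-\|F(x_k)\|^2\\&\leqslant-(1-\theta)\|F(x_k)\|^2.\end{aligned} \tag{11}$$

Suppose that $F(z)\neq0$. Then (2), (10) and (11) yield $\langle g(z),d\rangle<0$. In particular $d\neq0$, so (10) forces $\alpha_k\to0$. Hence (4) applies for large $k\in P$, and $t_k\to0$. By the Mean Value Theorem, (4) reads

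$$\langle g(x_k+\xi_kt_kd_k),d_k\rangle>-\gamma t_k\|d_k\|^2\quad\text{for some }\xi_k\in(0,1).$$

Since $g$ is continuous, in the limit $\langle g(z),d\rangle\geqslant0$, a contradiction. □

**Remark 1.** The argument in [4] takes $d_k$ to satisfy (7) or (8) at all large indices of the subsequence under study. It does not discuss null iterations belonging to $K$, although the hypothesis on $\bar\theta$ only limits how many null iterations can occur in a row. The choice of $P$ above covers this possibility.

**Remark 2.** The summability of $\{\eta_k\}$ was used only in Proposition 1, which bounded sequences do not need. So if $\{x_k\}$ is bounded, for instance if $l$ and $u$ are finite, Theorem 1 holds with the same proof for any positive tolerances $\eta_k\to0$. Tolerances that merely tend to zero were studied by Grapiglia and Sachs [6, Theorem 3.1]. They obtained $\liminf\|\nabla f(x_k)\|=0$ for Armijo-type methods with a Lipschitz gradient and gradient-related directions.

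## 4. Conclusions

The main theorem of [4] follows from the study of one limit point, chosen to have the largest residual. The steps that arrive near this point tend to zero by the acceptance test. Under the hypotheses of the theorem, backtracking allows such steps only near a solution.

This removes the block estimates and the four cases of the original proof, and it accounts for null iterations. With no additional hypothesis, it also extends the conclusion from the limit points of $\{x_k\}_{k\in K}$ to all limit points of the sequence.

## References

[1] D.P. Bertsekas, Nonlinear Programming, second ed., Athena Scientific, Belmont, 1999.

[2] P.N. Brown, Y. Saad, Convergence theory of nonlinear Newton–Krylov algorithms, SIAM Journal on Optimization 4 (1994) 297–330.

[3] N. Echebest, M.L. Schuverdt, R.P. Vignau, Two derivative-free methods for solving underdetermined nonlinear systems of equations, Computational and Applied Mathematics 30 (2011) 217–245.

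[4] N. Echebest, M.L. Schuverdt, R.P. Vignau, A derivative-free method for solving box-constrained underdetermined nonlinear systems of equations, Applied Mathematics and Computation 219 (2012) 3198–3208.

[5] M.L.N. Gonçalves, F.R. Oliveira, On the global convergent of an inexact quasi-Newton conditional gradient method for constrained nonlinear systems, arXiv:1806.01669, 2018.

[6] G.N. Grapiglia, E.W. Sachs, A generalized worst-case complexity analysis for non-monotone line searches, arXiv:1911.06072, 2019.

[7] L. Grippo, F. Lampariello, S. Lucidi, A nonmonotone line search technique for Newton's method, SIAM Journal on Numerical Analysis 23 (1986) 707–716.

[8] W. La Cruz, J.M. Martínez, M. Raydan, Spectral residual method without gradient information for solving large-scale nonlinear systems of equations, Mathematics of Computation 75 (2006) 1429–1448.

[9] D.H. Li, M. Fukushima, A derivative-free line search and global convergence of Broyden-like method for nonlinear equations, Optimization Methods and Software 13 (2000) 181–201.

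[10] P. Liu, B. Mordukhovich, H. Shen, Convergence analysis for a class of nonmonotone descent methods in nonconvex optimization, arXiv:2612.26320, 2026.

[11] J.M. Martínez, Quasi-inexact Newton methods with global convergence for solving constrained nonlinear systems, Nonlinear Analysis 30 (1997) 1–7.

[12] B. Morini, M. Porcelli, Ph.L. Toint, Approximate norm descent methods for constrained nonlinear systems, Mathematics of Computation 87 (2018) 1327–1351.
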